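# THE OPTIMAL RATE OF CONVERGENCE ON SUBSETS FOR NONEXPANSIVE DYNAMICAL SYSTEMS IN THE CLASS OF UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber [1] estimated the residual $r(t)=\|x(t)-Sx(t)\|$ of a perturbed nonexpansive dynamical system on an unbounded set of times, in terms of the modulus of convexity. We determine how far such an estimate can be improved if it is to hold in all uniformly convex Banach spaces. Let $S$ have a fixed point, let the perturbation be integrable, and measure time by the integral of the relaxation function. Then, in every uniformly convex space and for every constant $q>1$, we have $r(t)\le t^{-1/2}q^{-\log^*t}$ on an unbounded set, where $\log^*$ is the inverse of the tower function. Conversely, for every function $q(t)\to\infty$ we construct a uniformly convex renorming of $\ell_2$ and an unperturbed trajectory with $r(t)\ge t^{-1/2}q(t)^{-\log^*t}$ for all large $t$. We also give renormings of $\ell_2$, arbitrarily close to the Hilbert norm, in which the estimate $r(t)=o(t^{-1/2})$ fails.

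**Keywords.** Asymptotic regularity; Convergence on subsets; Dynamical systems; Lower bounds; Nonexpansive operators; Uniform convexity.

**2020 Mathematics Subject Classification.** 47H09, 47H20, 46B20.

## 1. Introduction and Preliminaries

Let $B$ be a real Banach space, $\Omega\subseteq B$ a closed convex set and $S:\Omega\to\Omega$ an operator with a fixed point $x^*$. We use the following notions.

1) $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in\Omega$. This is assumed throughout.

2) The *modulus of convexity* of $B$ is
$$\delta_B(\varepsilon)=\inf\{1-\tfrac12\|u+v\|:\ \|u\|,\|v\|\le1,\ \|u-v\|\ge\varepsilon\},$$
and $B$ is *uniformly convex* if $\delta_B(\varepsilon)>0$ for all $\varepsilon\in(0,2]$.

3) The *tower sequence* is $\nu_0=0$, $\nu_{g+1}=2^{\nu_g}$. We write $\log^*t$ for the least integer $k\ge0$ with $t\le\nu_{k+1}$. It counts how many binary logarithms are needed to bring $t$ down to at most $1$.

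For operators $S(t):\Omega\to\Omega$ approximating $S$, Alber [1] studied the system
$$\frac{dx(t)}{dt}=-\omega(t)\big(x(t)-S(t)x(t)\big),\qquad t\ge t_0,\tag{1.1}$$
where $0<\omega(t)\le1$ and $\tau(t)=\int_{t_0}^t\omega(s)\,ds\to\infty$. We consider locally absolutely continuous solutions in $\Omega$ such that
$$E=\int_{t_0}^\infty\omega(t)\|S(t)x(t)-Sx(t)\|\,dt<\infty.\tag{1.2}$$
Condition (1.2) holds under the hypotheses of Theorems 6.4 and 6.5 of [1]; see (6.8) and (6.12)–(6.14) there. Put $r(t)=r_x(t)=\|x(t)-Sx(t)\|$. For uniformly convex $B$, Theorem 6.4 of [1] gives constants $R,C$ such that
$$\delta_B\Big(\frac{r(t)}{4R}\Big)\le\frac{C}{\tau(t)}\quad\text{on an unbounded set of times.}\tag{1.3}$$
A conclusion of this kind is called *convergence on subsets*.

Taking $\tau$ as the new time turns (1.1) and (1.2) into
$$x'(t)=Sx(t)-x(t)+f(t),\quad t\ge0,\qquad\int_0^\infty\|f(t)\|\,dt=E.\tag{1.4}$$
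We call a trajectory *exact* if $f\equiv0$.

Let us recall what is known about (1.4) and its discrete counterpart. Baillon and Bruck [2] proved that exact trajectories satisfy $r(t)=O(t^{-1/2})$ in every Banach space. Their estimate was extended to general step sizes in [8] and to perturbed systems in [5]. Its order is attained by the shift of $\ell_1$ (see [8]), and the best constant for the discrete scheme was found in [4] by examples in $\ell_\infty$. Neither space is uniformly convex. In Hilbert space, exact trajectories satisfy $\int_0^\infty r^2dt<\infty$ and $r(t)=o(t^{-1/2})$ [3]. Recent explicit rates appear in [10], for iterations in uniformly convex spaces in terms of the modulus, and in [11], for flows in Hilbert and Hadamard spaces.

We ask for the best rate on subsets that is valid in *all* uniformly convex spaces. Theorem 3.2 shows that (1.3) can be replaced by
$$\liminf_{t\to\infty}\ q^{\log^*\tau(t)}\sqrt{\tau(t)}\;r(t)=0\qquad\text{for every constant }q>1,\tag{1.5}$$
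however small the modulus may be. Theorem 5.1 shows that $q$ cannot be replaced by any function tending to infinity. The space in that theorem depends on the function, and the lower bound holds at *every* large time, as it must in order to limit an estimate on subsets. We know of no earlier modulus-free gain over $t^{-1/2}$ by an explicit factor, and of no comparable lower bound in a uniformly convex space.

We shall use several standard facts (see [6]). Through each point of $\Omega$ there is a unique exact trajectory, and it stays in $\Omega$. If $x$ satisfies (1.4) and $z$ is exact, then
$$\|x(t)-z(t)\|\le\|x(s)-z(s)\|+\int_s^t\|f(\sigma)\|\,d\sigma,\qquad s\le t.\tag{1.6}$$
Hence the distance between two exact trajectories does not increase, and neither does $r_z=\|z'\|$. We also use the nonlinear form of Chernoff's inequality [12, 6]:
$$\|z(n)-S^nz(0)\|\le\sqrt n\;r_z(0),\qquad n=0,1,2,\dots\tag{1.7}$$

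Section 2 contains the auxiliary inequalities and Section 3 the proof of (1.5). Sections 4 and 5 contain the examples.

## 2. Differential and Integral Inequalities

We begin with a vector-valued, continuous version of the two-index recursion of [2, 8]. Fix any $T>0$. For continuous data $a,b:[0,T]\to\Omega$, consider on the triangle $0\le t\le s\le T$ the system
$$\begin{aligned}Y(t,s)&=e^{t-s}a(t)+\int_t^se^{\sigma-s}Z(t,\sigma)\,d\sigma,\\ Z(t,s)&=e^{-t}b(s)+\int_0^te^{\sigma-t}SY(\sigma,s)\,d\sigma.\end{aligned}\tag{2.1}$$
Equivalently, $\partial_sY=Z-Y$, $\partial_tZ=SY-Z$, $Y(t,t)=a(t)$ and $Z(0,s)=b(s)$. The *scalar system* is (2.1) with $\Omega=\mathbb R$ and $S$ the identity.

**Lemma 2.1.** *System (2.1) has a unique continuous solution with values in $\Omega$. Let $(Y,Z)$ and $(\tilde Y,\tilde Z)$ have data $(a,b)$ and $(\tilde a,\tilde b)$. If $(u,v)$ solves the scalar system with data dominating $(\|a-\tilde a\|,\|b-\tilde b\|)$, then $\|Y-\tilde Y\|\le u$ and $\|Z-\tilde Z\|\le v$.*

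*Proof.* The right sides of (2.1) are averages of points of $\Omega$. Put $\gamma=1-e^{-T}$. Substituting the second equation into the first gives a contraction with constant $\gamma^2$ on the continuous $\Omega$-valued functions. This proves existence and uniqueness.

Let $M=\max(\|Y-\tilde Y\|-u)_+$. The second equation gives $\|Z-\tilde Z\|-v\le\gamma M$, and then the first gives $M\le\gamma^2M$. Hence $M=0$. ∎

An exact trajectory $x$ provides two solutions of (2.1):
$$\begin{aligned}(Y,Z)&=(x(t),x(t))&&\text{with data }(x,\ x(0)),\\ (Y,Z)&=(x(s),Sx(s))&&\text{with data }(x,\ Sx).\end{aligned}\tag{2.2}$$
The scalar system has the solution $(1,1)$ with data $(1,1)$, and the solution $(s-t,\,1+s-t)$ with data $(0,1+s)$. For the data $(0,1)$ its solution is
$$U(t,s)=\mathbb E\,\mathrm{sgn}(\Pi_s-\Pi'_t),\qquad V(t,s)=\mathbb E\,\mathrm{sgn}(\Pi_s-\Pi'_t+1),$$
where $\Pi,\Pi'$ are independent Poisson processes of rate one. Indeed, $\partial_sU=V-U$, $\partial_tV=U-V$, $V(0,s)=1$, and $U(t,t)=0$ by symmetry. Since $V\ge U$, we have $0\le U\le1$.

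We need two bounds. First, Fourier inversion gives
$$V(t,t)=\mathbb P(\Pi_t-\Pi_t'\in\{0,-1\})=\frac4\pi\int_0^1\sqrt{1-y^2}\,e^{-4ty^2}dy\le t^{-1/2}.\tag{2.3}$$
Second, there is an absolute constant $c_0\in(0,\frac12]$ such that, for every integer $m\ge1$,
$$1-U(t,s)\ge c_0^m\qquad\text{if }0<t\le s\le t+\sqrt{mt}.\tag{2.4}$$
To see this, note that $\mathbb P(\Pi_{u+\sqrt u}\le\Pi'_u)$ is positive and continuous for $u\ge0$. By the central limit theorem it has a positive limit at infinity, so it is bounded below by some $c_0\in(0,\frac12]$. For $u=t/m$ we have $s/m\le u+\sqrt u$. Splitting both processes into $m$ independent increments gives
$$1-U(t,s)\ge\mathbb P(\Pi_s\le\Pi_t')\ge\mathbb P(\Pi_{s/m}\le\Pi'_{t/m})^m\ge c_0^m.$$

**Lemma 2.2.** *For exact trajectories $x,z$ and $t>0$,*
$$r_x(t)\le r_z(0)+2\|x(0)-z(0)\|\,t^{-1/2}.$$

*Proof.* Put $D=\|x(0)-z(0)\|$ and $\rho=r_z(0)$. Passing through the points $Sz(s)$ and $z(s)$, we get
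$$\|Sx(s)-z(0)\|\le D+\rho(1+s).\tag{2.5}$$
Thus the data of the two solutions (2.2) differ by at most $(0,\,2D+\rho(1+s))$. Lemma 2.1 at $s=t$ gives $r_x(t)\le2DV(t,t)+\rho$. Now use (2.3). ∎

The next lemma is the only place where the modulus of convexity enters the upper bound. As in Bruck's work [7], it is used to locate a point that lies almost metrically between two others. Here system (2.1) supplies a single such point for two different times.

**Lemma 2.3.** *Let $x,z$ be exact trajectories, $d(t)=\|x(t)-z(t)\|$ and $d(0)\le R$. Let $0<\varepsilon<1$, let $m\ge1$ be an integer, and let $0<t\le s\le t+\sqrt{mt}$. If*
$$d(0)-d(s)+3(s-t)r_z(0)<c_0^m\,\varepsilon\,\delta_B(\varepsilon)R,\tag{2.6}$$
*then $\|x(s)-x(t)\|\le3\varepsilon R$.*

*Proof.* Write $D=d(0)$, $\Delta=d(0)-d(s)$, $\kappa=(s-t)r_z(0)$ and $\beta=1-U(t,s)$. Then $\|z(s)-z(t)\|\le\kappa<\varepsilon R/3$. If $D\le\varepsilon R$, then $\|x(s)-x(t)\|\le2D+\kappa\le3\varepsilon R$. So assume $D>\varepsilon R$.

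Let $y=Y(t,s)$, where $(Y,Z)$ solves (2.1) with the mixed data $(x,z(0))$. Compare it with the first solution (2.2) for $z$, and with both solutions (2.2) for $x$. Lemma 2.1 and (2.5) give
$$\|y-z(t)\|\le\beta D,\qquad\|p-y\|\le(1-\beta)D+\kappa\quad\text{for }p\in\{x(t),x(s)\}.$$
Set $w=(y-z(t))/\beta$, so that $\|w\|\le D$. For either choice of $p$,
$$D-\Delta-\kappa\le\|p-z(t)\|\le D+\kappa.$$
Let $\varphi$ be a functional of norm one that norms $p-z(t)$. Then
$$\beta\varphi(w)=\varphi(p-z(t))-\varphi(p-y)\ge\beta D-\Delta-2\kappa.$$
Thus $w$ and $p-z(t)$ lie in the ball of radius $D+\kappa$. By (2.4) and (2.6), the value of $\varphi$ at each of them is at least
$$D+\kappa-\frac{\Delta+3\kappa}{\beta}>(D+\kappa)\big(1-\delta_B(\varepsilon)\big).$$
The definition of $\delta_B$ yields $\|p-z(t)-w\|<\varepsilon(D+\kappa)$. Since $w$ is the same for both choices of $p$, we obtain $\|x(s)-x(t)\|\le2\varepsilon(D+\kappa)\le3\varepsilon R$. ∎

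The following resolvent estimate is of a classical type (cf. [13]).

**Lemma 2.4.** *Let $x$ be exact, $H>0$, and $\|x(t)-x(0)\|\le A$ on $[0,H]$. Then some $z\in\Omega$ satisfies $\|z-x(0)\|\le3A$ and $\|z-Sz\|\le3A/H$.*

*Proof.* By the contraction principle there is $z\in\Omega$ with $z=(x(0)+HSz)/(1+H)$, that is, $Sz-z=(z-x(0))/H$. Therefore
$$(x-z)'=(Sx-Sz)-(1+H^{-1})(x-z)+H^{-1}(x-x(0)).$$
Hence $\lambda(t)=\|x(t)-z\|$ satisfies $\lambda'\le(A-\lambda)/H$ almost everywhere on $[0,H]$. It follows that
$$\lambda(0)-A\le\lambda(H)\le A+e^{-1}(\lambda(0)-A),$$
so $\lambda(0)\le3A$. Finally, $\|z-Sz\|=\lambda(0)/H$. ∎

The last lemma transfers an estimate from an exact trajectory to a perturbed one.

**Lemma 2.5.** *Let $x$ satisfy (1.4), let $t>0$, and let $z$ be exact on $[t,\infty)$. Suppose that $\|x(t)-z(t)\|\le\eta$ and $\int_t^{2t}\|f\|\le\eta$. Then $r_x(s)\le r_z(t)+26\eta t^{-1/2}$ for some $s\in[t,2t]$.*

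*Proof.* Put $I_0=[t,2t]$. Divide the right half of $I_i$ into eight equal closed intervals, and let $I_{i+1}$ be one on which the integral of $\|f\|$ is least. Then $|I_i|=16^{-i}t$ and $\int_{I_i}\|f\|\le8^{-i}\eta$.

Let $z_i$ be the exact trajectory that agrees with $x$ at the left end of $I_i$, and let $\rho_i$ be its residual at the midpoint of $I_i$. At the left end of $I_{i+1}$, the trajectory $z_i$ has residual at most $\rho_i$ and, by (1.6), is within $8^{-i}\eta$ of $x$. Lemma 2.2 gives
$$\rho_0\le r_z(t)+2\sqrt2\,\eta t^{-1/2},\qquad\rho_{i+1}\le\rho_i+8\sqrt2\cdot2^{-i}\eta t^{-1/2}.$$
At the common point $s$ of the intervals, $r_x(s)\le\rho_i+2\cdot8^{-i}\eta$ for every $i$. Since $18\sqrt2<26$, the lemma follows. ∎

## 3. Convergence on Subsets for Perturbed Systems

Fix $\varepsilon\in(0,1)$ with $\delta_B(\varepsilon)>0$, and define
$$F(n)=\Big\lceil\frac{5\,c_0^{-2\cdot16^n}}{\varepsilon\,\delta_B(\varepsilon)}\Big\rceil,\qquad n_0=0,\qquad n_{k+1}=F(n_k).$$
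We have $F(n)\ge2\cdot16^n\ge2n$, and $F(n)\le2^{2^{2^n}}$ for large $n$. Consequently
$$\log^*n_k\le3k+O(1).\tag{3.1}$$
The modulus affects only the bounded term in (3.1). This is why it will not appear in the final rate.

**Lemma 3.1.** *Let $k\ge1$, $T\ge n_k$ and $R>0$. Let $x$ be exact on $[T,\infty)$ with $\|x(T)-x^*\|\le R$. Then there is $t\in[T,\,2\cdot16^{n_k}T]$ such that*
$$\sqrt t\;r_x(t)\le5(9\varepsilon)^kR.$$

*Proof.* Let $\mathscr C(T,R,n)$ denote the following statement: there is $z\in\Omega$ with
$$\|x(T)-z\|\le R,\qquad\|z-Sz\|\le4^{-n}R\,T^{-1/2}.$$
We claim that, for $N=F(n)$ and $T\ge N$,
$$\mathscr C(T,R,N)\ \Longrightarrow\ \mathscr C(T',9\varepsilon R,n)\quad\text{for some }T'\in[T,4^NT].\tag{3.2}$$

Start an exact trajectory $z(\cdot)$ from the point $z$ at time $T$, and put $d=\|x-z(\cdot)\|$. The function $d$ is nonincreasing with values in $[0,R]$. So there is $t=4^iT$, with $0\le i<N$, such that $d(t)-d(4t)\le R/N$.

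Put $m=2\cdot16^n$ and $H=\sqrt{mt}$. Since $m\le N\le t$, we have $H\le t$ and
$$Hr_z(t)\le\sqrt N\,2^{-N}R\le R/N.$$
For $0\le h\le H$ it follows that
$$d(t)-d(2t+h)+3hr_z(t)\le4R/N<c_0^m\varepsilon\delta_B(\varepsilon)R.$$
Lemma 2.3, with the origin of time moved to $t$, gives $\|x(2t+h)-x(2t)\|\le3\varepsilon R$ for all these $h$. Now apply Lemma 2.4 at time $T'=2t$. Since $H=4^n\sqrt{T'}$, we obtain (3.2).

The fixed point $x^*$ shows that $\mathscr C(T,R,n_k)$ holds. After $k$ applications of (3.2) we reach $\mathscr C(T'',(9\varepsilon)^kR,0)$, where
$$T\le T''\le4^{n_1+\dots+n_k}T\le16^{n_k}T.$$
By Lemma 2.2, $r_x(2T'')\le3(9\varepsilon)^kR/\sqrt{T''}$. Take $t=2T''$. ∎

**Theorem 3.2.** *Let $S:\Omega\to\Omega$ be nonexpansive with a fixed point, and let $x$ satisfy (1.1) and (1.2). Let $q>1$, and suppose that $\delta_B(\varepsilon)>0$ for some $0<\varepsilon<1/(9q^3)$. Then*
$$\liminf_{t\to\infty}\ q^{\log^*\tau(t)}\sqrt{\tau(t)}\;\|x(t)-Sx(t)\|=0.$$
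*In particular, if $B$ is uniformly convex, this holds for every $q>1$.*

*Proof.* We work with (1.4). By (1.6) there is $R>0$ with $\|x(t)-x^*\|\le R$ for all $t$.

Fix $k\ge1$ and put $Q=16^{n_k+1}$. On one of the intervals $[Q^i,Q^{i+1}]$, $1\le i\le Q$, the integral of $\|f\|$ is at most $E/Q$. Denote it by $[T,QT]$, and let $z$ be the exact trajectory with $z(T)=x(T)$.

Lemma 3.1 provides $t$ with $[t,2t]\subset[T,QT]$ and $\sqrt t\,r_z(t)\le5(9\varepsilon)^kR$. By (1.6), Lemma 2.5 applies with $\eta=E/Q$. It gives $s_k\in[Q,Q^{Q+1}]$ such that
$$\sqrt{s_k}\;r_x(s_k)\le\sqrt2\,\big(5(9\varepsilon)^kR+26E/Q\big).\tag{3.3}$$
We have $s_k\to\infty$, and $\log^*s_k\le3k+O(1)$ by (3.1). Since $9\varepsilon q^3<1$ and $n_k\ge2^k$, the right side of (3.3) multiplied by $q^{3k}$ tends to zero. ∎

## 4. Nonexpansive Operators Generated by Trees

The examples rest on the following idea. A pulse of width $h$ moving under a shift keeps a residual of order $1/h$ for a time of order $h^2$. A lower bound at all times therefore needs pulses of all dyadic widths. Placing them all in the initial point would make their amplitudes square summable. Instead, we let pulses produce wider pulses as they are needed, so that few exist at any moment.

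Let $\mathscr V$ be a finite or countable rooted tree with root $o$, in which every vertex has at most two children. Assign to each vertex $v$ a weight $\mu_v>0$, with $\mu_o=1$, and positive integers $L_v,h_v$. A *history from $v$* assigns a lifetime in $[1,2L_v]$ to $v$, and a lifetime in $[L_w,2L_w]$ to every proper descendant $w$. The vertex $v$ is born at time $0$, and each descendant is born when its parent dies. A vertex is alive from its birth up to, but excluding, its death.

We impose three conditions.

**(A)** $2h_v\le L_v$, and $L_w\ge4L_v$ whenever $w$ is a child of $v$.

**(B)** The sum of $\sqrt{L_v}/h_v$ along any path from the root is at most $1/12$.

**(C)** There is $\Lambda\ge1$ such that, for every $v$ and every history from $v$, the total weight alive at any moment is at most $\Lambda\mu_v$.

Let $H_v$ be the sum of $2h_w$ over the path from $o$ to $v$, both ends included.

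**Lemma 4.1.** *Under (A)–(C) there are a separable Hilbert space $(X,|\cdot|)$, finite-dimensional if $\mathscr V$ is finite, a norm with $|x|\le\|x\|\le\sqrt\Lambda\,|x|$, and a positively homogeneous operator $S:X\to X$, nonexpansive for $\|\cdot\|$, with $S0=0$. Some exact trajectory with $|x(0)|=1$ satisfies*
$$r(L_v)\ge\frac{\sqrt{\mu_v}}{2H_v}\qquad\text{for all }v\in\mathscr V.\tag{4.1}$$

*Proof.* a) *The operator.* Define a probability distribution $p_v$ on the integers by
$$p_v(L_v+k)=\frac1{h_v}\sin^2\frac{\pi k}{2h_v}\quad(0<k<2h_v),$$
and $p_v=0$ elsewhere. Its square root is the first Dirichlet eigenvector of the second difference, so
$$\Big(\sum_k\big(\sqrt{p_v(k+1)}-\sqrt{p_v(k)}\big)^2\Big)^{1/2}=2\sin\frac{\pi}{4h_v}\le\frac{\pi}{2h_v}.\tag{4.2}$$

Let $X$ consist of the real families $x(v,k)$, $v\in\mathscr V$, $1\le k\le2L_v$, with
$$|x|^2=\sum_{v,k}\mu_v\,x(v,k)^2<\infty.$$
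Define a matrix $P$ with nonnegative entries by
$$(Pm)(w,k)=m(w,k+1)+p_w(k)\,m(v,1),$$
where $v$ is the parent of $w$. Here $m(w,2L_w+1)=0$, and the last term is absent for $w=o$. With squares and square roots taken coordinatewise, put
$$Sx=\sqrt{P(x^2)},\qquad\|x\|^2=\sup_{n\ge0}\sum_{w,k}\mu_w\,\big(P^n(x^2)\big)(w,k).\tag{4.3}$$
This combines the contraction of the Hellinger distance by positive kernels with the usual renorming for a power-bounded operator.

Consider the random history from $v$ in which $v$ has lifetime $k$, and its descendants have independent lifetimes with laws $p_w$. Then $(P^n\mathbf 1_{(v,k)})(w,l)$ is the probability that $w$ is alive at time $n$ with remaining lifetime $l$. By (C),
$$\sum_{w,l}\mu_w(P^n\mathbf 1_{(v,k)})(w,l)\le\Lambda\mu_v.$$
Hence $S$ maps $X$ into itself and $|x|^2\le\|x\|^2\le\Lambda|x|^2$. Being a supremum of seminorms, $\|\cdot\|$ is a norm. The Euclidean triangle inequality gives, coordinatewise,
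$$(Sx-Sy)^2\le P\big((x-y)^2\big).\tag{4.4}$$
Applying $P^n$, summing with the weights and taking the supremum, we obtain $\|Sx-Sy\|\le\|x-y\|$.

b) *Restriction to a path.* Let $x(0)$ equal $\sqrt{p_o}$ on the coordinates of the root and zero elsewhere. Fix a path $o=v_0,\dots,v_m=v$, and write $L_i,h_i$ for its parameters.

The coordinates of $Sx$ on this path depend only on the coordinates of $x$ on the path. So the restriction $y(t)$ of $x(t)$ is an exact trajectory of the restricted operator $\bar S$. The restricted matrix has column sums at most one. By (4.4), $\bar S$ is nonexpansive for the *unweighted* Euclidean norm $|\cdot|_2$.

Put $y_n=\bar S^ny(0)$. Let $\xi_0,\dots,\xi_m$ be independent with laws $p_{v_0},\dots,p_{v_m}$, and let $\zeta_i=\xi_0+\dots+\xi_i$, $\zeta_{-1}=0$. Then
$$y_n(v_i,k)^2=\mathbb P(\zeta_{i-1}\le n,\ \zeta_i=n+k).$$
Set $N_i=\sum_{l<i}(L_l+2h_l)$. By (A), for $0\le i\le m$ we have, with probability one,
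$$\zeta_{i-1}\le N_i<L_i<\zeta_i.$$
Thus for $n=N_i$ and $n=N_i+1$ the vector $y_n$ is supported on $v_i$, with entries $\sqrt{\mathbb P(\zeta_i=n+k)}$. The inequality used in (4.4) shows that convolving $p_{v_i}$ with a probability distribution does not increase the left side of (4.2). Therefore
$$|\bar Sy_{N_i}-y_{N_i}|_2\le\frac{\pi}{2h_i}.$$

Apply (1.6) and (1.7) successively on the intervals $[N_i,N_{i+1}]$, whose lengths are at most $2L_i$. By (B),
$$|y(n)-y_n|_2\le\sum_{i=0}^m\frac{\pi\sqrt{2L_i}}{2h_i}\le\frac14\qquad\text{for all integers }0\le n\le N_{m+1}.\tag{4.5}$$

c) *The residual.* Put $A=L_0+\dots+L_m$, so that $N_{m+1}=A+H_v$. With probability one, $\zeta_{m-1}\le A<\zeta_m<A+H_v$. Hence $y_A$ is a unit vector supported on $v$, while $y_{A+H_v}=0$. By (4.5), the restrictions of $x(A)$ and $x(A+H_v)$ to the coordinates of $v$ are at Euclidean distance at least $1/2$. Since $r=\|x'\|$ is nonincreasing and $A\ge L_v$,
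$$\tfrac12\sqrt{\mu_v}\le\|x(A+H_v)-x(A)\|\le H_v\,r(L_v).$$
This is (4.1). ∎

We now choose trees that cover a tower of time scales at only an exponential cost in weight.

**Lemma 4.2.** *Let $G\ge4$ be an integer and $0<\vartheta<1/3$. There is a finite tree satisfying (A)–(C) with $\Lambda=(1-3\vartheta)^{-1}$, whose trajectory in Lemma 4.1 satisfies*
$$r(4^j)\ge\vartheta^{G/2}\,2^{-G-j-10}\qquad\text{for all integers }5\nu_G\le j<5\nu_{G+1}.\tag{4.6}$$

*Proof.* Note that $\nu_g$ divides $\nu_{g+1}$ for $g\ge1$. The vertices are the pairs of integers $(g,j)$ with
$$0\le g\le G,\qquad5\nu_G\le j<5\nu_{G+1},\qquad\nu_g\mid j\ \text{ if }g\ge1.$$
We call $g$ the rank. The root is $(G,5\nu_G)$. The parent of any other vertex $(g,j)$ is $(g+1,j)$ if $g<G$ and $\nu_{g+1}\mid j$, and is $(g,j-\nu_g)$ otherwise.

Thus the vertices of rank $0$ are the leaves. A vertex $(g,j)$ with $g\ge1$ has the child $(g-1,j)$ and possibly the child $(g,j+\nu_g)$. Put
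$$L_{(g,j)}=4^{\,j-2\nu_g},\qquad h_{(g,j)}=2^{\,j+7},\qquad\mu_{(g,j)}=\vartheta^{G-g}.$$

*Condition (A).* Since $\nu_G\ge16$, we have $j\ge4\nu_g+8$, which is the inequality $2h\le L$. Passing to either child multiplies $L$ by at least $4$.

*Condition (B).* A path contains at most one vertex of rank $0$, and at most $5\nu_{g+1}$ vertices of each rank $g\ge1$. At rank $g$ we have $\sqrt L/h=2^{-2\nu_g-7}$. So the sum in (B) is at most
$$2^{-7}\Big(1+5\sum_{g\ge1}2^{-\nu_g}\Big)\le\frac6{128}<\frac1{12}.$$

*Condition (C).* We use induction on the rank of $v$, the case of a leaf being clear. Consider a history from a vertex $v$ of rank $g\ge1$. At most one vertex of rank $g$ is alive at any time. All other living vertices lie in side subtrees, rooted at vertices $(g-1,j)$ and started at the death of $(g,j)$.

The leaves $(0,j')$ of such a subtree have $j'<j+\nu_g$. By (A), the subtree therefore lasts at most
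$$\tfrac83\cdot4^{\,j+\nu_g-1}<4^{\,j+\nu_g}.$$
The right side is the least possible lifetime of $(g,j+3\nu_g)$, if that vertex exists. So the subtree is extinct before the third subsequent side subtree starts. At most three side subtrees are thus alive at once. By induction, the total weight alive is at most $(1+3\vartheta\Lambda)\mu_v=\Lambda\mu_v$.

Finally, on the path to the leaf $(0,j)$ all second coordinates are at most $j$, and each value occurs at most $G+1$ times. Hence $H_{(0,j)}\le(G+1)2^{j+9}\le2^{G+j+9}$, and (4.1) gives (4.6). ∎

## 5. Dynamical Systems with Slowly Decreasing Residuals

In this section $\Omega=B$, $\omega\equiv1$, $t_0=0$ and $S(t)\equiv S$. The approximation hypotheses of Theorems 6.4 and 6.5 of [1] then hold trivially.

**Theorem 5.1.** *Let $q:[0,\infty)\to[1,\infty)$ tend to infinity, and let $\eta>0$. There is a uniformly convex and uniformly smooth space $B$, which is $\ell_2$ with a norm satisfying $|x|\le\|x\|\le(1+\eta)|x|$, and there is a nonexpansive operator $S:B\to B$ with $S0=0$, such that some exact trajectory satisfies*
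$$\|x(t)-Sx(t)\|\ge t^{-1/2}\,q(t)^{-\log^*t}\qquad\text{for all sufficiently large }t.$$

*Proof.* Put $q_G=\inf_{t\ge\nu_G}q(t)$ and $\vartheta_G=64/q_G^2$, so that $\vartheta_G\to0$. Choose $G_0\ge12$ such that $\vartheta_G<1/3$ and $(1-3\vartheta_G)^{-1/2}<1+\eta$ for all $G\ge G_0$. For each such $G$, Lemmas 4.1 and 4.2 provide a finite-dimensional space $X_G$, an operator and an initial point $x_G$ with $|x_G|=1$.

We first modify each block. For any $\alpha>0$ there is a smooth, strictly convex norm on $X_G$ lying between the given norm and $1+\alpha$ times that norm. The operator divided by $1+\alpha$ is nonexpansive for the new norm. As $\alpha\to0$, its trajectory and residual converge to the original ones, uniformly on bounded time intervals. Since (4.6) consists of finitely many inequalities, we can fix $\alpha=\alpha_G\le1/G$ so small that they all persist with an additional factor $1/2$, and that
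$$K_G=(1+\alpha_G)(1-3\vartheta_G)^{-1/2}\le1+\eta.$$
Denote the modified operator by $S_G$, and give $X_G$ the modified norm. Then $|x|\le\|x\|\le K_G|x|$ on $X_G$, and $K_G\to1$.

Let $B$ be the $\ell_2$-sum of the spaces $X_G$, $G\ge G_0$, and let $S$ act as $S_G$ on $X_G$. It is nonexpansive and fixes $0$. If $u,v$ lie in the unit ball of $X_G$ and $\|u-v\|\ge\varepsilon$, the parallelogram law for $|\cdot|$ gives
$$\Big\|\frac{u+v}2\Big\|^2\le K_G^2-\frac{\varepsilon^2}4.\tag{5.1}$$
This bounds $\delta_{X_G}(\varepsilon)$ away from zero for all large $G$. The finitely many remaining blocks are strictly convex and finite-dimensional, so $\inf_G\delta_{X_G}(\varepsilon)>0$. By Day's theorem [9], an $\ell_2$-sum of spaces with a common modulus of convexity is uniformly convex. Hence $B$ is uniformly convex. The same argument applies to the duals $X_G^*$, so $B$ is also uniformly smooth.

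Start the trajectory at $(2^{-G}x_G)_{G\ge G_0}$. For large $t$, choose $j$ and $G\ge G_0$ with
$$4^{j-1}<t\le4^j,\qquad5\nu_G\le j<5\nu_{G+1}.$$
Monotonicity of $r$, homogeneity of $S_G$ and the modified form of (4.6) give
$$r(t)\ge r(4^j)\ge\vartheta_G^{G/2}4^{-G}2^{-j-11}=2^{G-12}q_G^{-G}\,2^{1-j}\ge q_G^{-G}t^{-1/2}.$$
Since $t>\nu_G$, we have $q(t)\ge q_G$ and $\log^*t\ge G$. This proves the theorem. ∎

**Corollary 5.2.** *Let $\psi\ge0$ be a function such that $\psi(t)/\log^*t$ has a limit in $[0,\infty]$. The following statements are equivalent.*

(i) *For every uniformly convex space, every nonexpansive self-mapping of a closed convex set with a fixed point, and every solution of (1.1) satisfying (1.2), the inequality*
$$r(t)\le\tau(t)^{-1/2}e^{-\psi(\tau(t))}$$
*holds on an unbounded set of times.*

(ii) *The limit is finite.*

*Proof.* If the limit is finite, apply Theorem 3.2 with $\ln q$ larger than it. If it is infinite, apply Theorem 5.1 with $q(t)=\exp\big(\psi(t)/(2\log^*t)\big)$ for large $t$. ∎

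**Remark 5.3.** Taking $q(t)=1+\log^*t$ in Theorem 5.1 gives a single trajectory for which
$$\sqrt t\;r(t)\,\log\log\cdots\log t\to\infty$$
for every fixed number of logarithms. In Hilbert space, by contrast, $\int_0^\infty r^2dt<\infty$ forces $\liminf\sqrt{t\log t}\;r(t)=0$. So particular spaces admit better rates than (1.5), and the optimality proved here concerns the class of uniformly convex spaces as a whole.

Lemma 4.1 also shows that the Hilbert space estimate $r(t)=o(t^{-1/2})$ is unstable under renorming.

**Theorem 5.4.** *For every $\vartheta\in(0,1)$ there is a norm on $\ell_2$ with $|x|\le\|x\|\le\sqrt{1+\vartheta}\,|x|$, and a nonexpansive operator $S$ on this space with $S0=0$, such that some exact trajectory satisfies*
$$\limsup_{t\to\infty}\sqrt t\;\|x(t)-Sx(t)\|>0.$$

*Proof.* Take vertices $v_i,w_i$ for $i\ge4$. The root is $v_4$, the children of $v_i$ are $v_{i+1}$ and $w_i$, and each $w_i$ is a leaf. Put
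$$L_{v_i}=4^{i^2-i},\quad L_{w_i}=4^{i^2},\quad h_{v_i}=h_{w_i}=2^{i^2+7},\quad\mu_{v_i}=1,\quad\mu_{w_i}=\vartheta.$$
Condition (A) holds because $i^2-2i\ge8$. The sums in (B) are at most $2^{-6}$. The vertices $w_i$ and $v_{i+1}$ are born together, and $2L_{w_i}\le L_{v_{i+1}}$. So at most one leaf and one vertex $v_i$ are alive at any time, and (C) holds with $\Lambda=1+\vartheta$.

Since $H_{w_i}\le6\cdot2^{i^2+7}$, inequality (4.1) gives $\sqrt t\,r(t)\ge2^{-11}\sqrt\vartheta$ at every time $t=4^{i^2}$, $i\ge4$. ∎

**Remark 5.5.** As in (5.1), the space in Theorem 5.4 satisfies $\delta_B(\varepsilon)>0$ for $\varepsilon>2\sqrt\vartheta$. If $\vartheta<1/324$, Theorem 3.2 therefore applies with some $q>1$. For this unperturbed trajectory, $\sqrt t\,r(t)$ tends to zero on an unbounded subset of the half-line, but not on the whole half-line.

**Remark 5.6.** No linear operator can serve in Theorem 5.4. If $S$ is a linear contraction, the operators $\sqrt t\,(I-S)e^{t(S-I)}$ are uniformly bounded by Lemma 2.2. They vanish on $\ker(I-S)$. They tend to zero on the range of $I-S$, because $(I-S)^2e^{t(S-I)}$ is the square of an operator of norm $O(t^{-1/2})$. In a reflexive space the sum of these two subspaces is dense by the mean ergodic theorem, so $r(t)=o(t^{-1/2})$ for every exact trajectory.

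## References

[1] Ya. I. Alber, Differential inequalities and dynamical systems for fixed point problems, Commun. Optim. Theory 2024 (2024) 24.

[2] J.-B. Baillon and R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Lecture Notes in Pure and Appl. Math. 178, pp. 51–81, Marcel Dekker, 1996.

[3] R. I. Boţ and E. R. Csetnek, A dynamical system associated with the fixed points set of a nonexpansive operator, J. Dynam. Differential Equations 29 (2017) 155–168.

[4] M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018) 163–188.

[5] M. Bravo, R. Cominetti, and M. Pavez-Signé, Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces, Math. Program. 175 (2019) 241–262.

[6] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, Chapter I, North-Holland, 1973.

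[7] R. E. Bruck, A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math. 32 (1979) 107–116.

[8] R. Cominetti, J. A. Soto, and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

[9] M. M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941) 504–507.

[10] P. Firmino and L. Leuştean, Rates of (T-)asymptotic regularity of the generalized Krasnoselskii–Mann-type iteration, arXiv:2501.09523, 2025.

[11] A. Freund and N. Pischke, Effective rates for continuous-time quasi-Fejér monotone dynamical systems, arXiv:2603.23708, 2026.

[12] I. Miyadera and S. Ôharu, Approximation of semi-groups of nonlinear operators, Tôhoku Math. J. 22 (1970) 24–47.

[13] A. T. Plant, The differentiability of nonlinear semigroups in uniformly convex spaces, Israel J. Math. 38 (1981) 257–268.
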